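\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\gameN}{\mathcal{G}^{N}}
\newcommand{\pow}[1]{\mathcal{P}_{#1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defin}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{notaz}[thm]{Notation}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\title{Null Players and P\'olya Weights\\ in the Shapley-Hodge Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mastropietro and Vaccarino split a cooperative game into component games, one for each coalition, by solving a Poisson equation on the transitive closure of the Hasse diagram.
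At the grand coalition, the components give a multiple of the Shapley-Hodge associated game (SHoGa).
SHoGa ignores null players, but with three or more players the components do not.
We ask which edge weights remove this dependence.
For at least three players, we find all solutions that are positive on the Hasse diagram, and all symmetric solutions with connected support.
If every edge has positive weight, the only solutions are, up to scale, a two-parameter family of P\'olya urn weights, so that a null player axiom alone forces symmetry.
We solve the Poisson equation for this family in closed form.
Its payoffs at the grand coalition tend to the Shapley value at one end of the family and, after normalization, to SHoGa at the other.
With at least three players, no solution gives SHoGa exactly.
\end{abstract}

\noindent{\small\textbf{\textit{MSC 2020:}} 91A12, 05C50, 60J10}

\section{Introduction}

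Combinatorial Hodge theory turns a rule for sharing the worth of the grand coalition into a rule for sharing the worth of every coalition.
Stern and Tettenhorst \cite{ST} used the Hasse diagram of coalitions to write a game as a sum of component games, one for each player, whose worths at the grand coalition $N$ form the Shapley value \cite{Shapley}.
They also allowed edge weights, and showed that all positive symmetric weights give the same payoffs at $N$.
Lim characterized the unweighted components by axioms \cite{Lim1} and studied the construction on general weighted graphs \cite{Lim2}.
One of his axioms says that what a player receives in a coalition does not depend on whether a null player is there too.

Mastropietro and Vaccarino \cite{MV} passed to the transitive closure of the Hasse diagram, where any group of players can join in one step.
They obtained a component $u_S$ of the game $u$ for each coalition $S$, and proved that $u_S(N)=2^{1-n}\chi_u(S)$. Here $n=|N|$, and
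\begin{equation}\label{eq:shoga}
\chi_u(S)=\tfrac12\big(u(N)-u(N\setminus S)+u(S)\big)
\end{equation}
is the Shapley-Hodge associated game, or SHoGa.
If $j$ is a null player, the coalitions $S$ and $S\cup j$ make the same contributions, and what they receive together at $N$ is exactly what $S$ would receive in the game without $j$.
Away from $N$, this fails.
In Example \ref{ex:null}, a null player standing alone triggers nonzero transfers between the others.

This leads to our question: \emph{for which weights on the transitive closure is a null player $j$ of $u$ always null in $u_S+u_{S\cup j}$?}
We call such weights consistent.

We show that, for $n\ge3$, weights that are positive on every edge $A\subset B$ are consistent if and only if they are proportional to
\begin{equation}\label{eq:intro}
(\alpha)_{|A|}\,\big(|B\setminus A|-1\big)!\,(\beta)_{|N\setminus B|}
\end{equation}
for some $\alpha,\beta>0$, where $(x)_m=x(x+1)\cdots(x+m-1)$.
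The set of players is fixed and no symmetry is assumed, yet the $3^n-2^n$ weights reduce to two parameters and a scale.
More generally, Theorem \ref{thm:main} lists all consistent weights that are positive on the Hasse diagram, and Theorem \ref{thm:sym} lists all symmetric ones with connected support.
It follows that the intermediate graphs of \cite{MV}, in which at most $k$ players join at once with $1<k<n$, carry no positive consistent weights.

We then study the payoffs at $N$.
Consistent weights that are positive on the Hasse diagram give nonnegative payoffs in monotone games.
The family \eqref{eq:intro} joins the two known Hodge characterizations: the Shapley value is its limit for large parameters, and SHoGa is its normalized limit for small parameters.
The passage to the limit is necessary, since for $n\geq3$ no consistent weights produce SHoGa.
Finally, we compute all the component games for \eqref{eq:intro}.

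Several ingredients come from other fields.
The local form of consistency is a weighted version of the horizontal conformality of harmonic morphisms of graphs, due to Urakawa \cite{Urakawa} and developed by Baker and Norine \cite{BN}.
The random walks that arise are hyperplane walks in the sense of \cite{BHR,BD}, and the symmetric ones are cut-and-paste processes \cite{Crane}.
For $\alpha=\beta$, the size of the coalition in the walk given by \eqref{eq:intro} is the two-site harmonic process of Frassek, Giardin\`a and Kurchan \cite{FGK}, whose eigenvalues are known.
Giardin\`a and M\"ohle \cite{GM} study that process among the chains that commute with the removal of a particle.
Our classification also recalls Johnson's characterization of the P\'olya urn \cite{Zabell}.
In \cite{Crane,FGK,GM,Zabell}, however, the individuals are interchangeable from the start, while in Theorem \ref{thm:main} symmetry is a conclusion.
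We are not aware of an earlier classification of consistent weights, even on the Hasse diagram.

\section{Axiomatic characterization}

\subsection{Preliminaries}

Let $N=\{1,\dots,n\}$, with $n\ge3$, and let $\pow N$ be its power set.
A game is a function $u\colon\pow N\to\R$ with $u(\emptyset)=0$, and $\gameN$ is the space of games.
A player $j$ is null in $u$ if $u(T\cup j)=u(T)$ for all $T$.
The symbol $\subset$ denotes strict inclusion.
We drop the braces around singletons, and write $a,b,s,t,\dots$ for the sizes of $A,B,S,T,\dots$.
The function $\theta_R$ equals $1$ on the supersets of $R$ and $0$ elsewhere.
A probabilistic generalized value \cite{MKF} assigns to a coalition $S$ a fixed weighted average of its marginal contributions $u(T\cup S)-u(T)$, $T\subseteq N\setminus S$.

As in \cite{MV}, $G$ is the graph on $\pow N$ with edge set $E=\{(A,B):A\subset B\}$.
The subgraph $G^k$ keeps the edges with $b-a\le k$, so that $G^1$ is the Hasse diagram.
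We write $E_S$ for the set of edges with $B\setminus A=S$.
The edges in $E_S$ have pairwise distinct ends, so the marginal contributions of a given $S\neq\emptyset$ can be prescribed freely.
An edge is \emph{interior} if $A\ne\emptyset$ and $B\ne N$.
Paths and cycles ignore the orientation.

\begin{defin}
A weighting is a function $w\colon E\to[0,\infty)$ whose support, the graph on $\pow N$ formed by the edges of positive weight, is connected.
It is regular if it is positive on $G^1$, and symmetric if $w(A,B)$ depends only on $a$ and $b$.
\end{defin}

For $x\colon\pow N\to\R$ and $f\colon E\to\R$, set $\dd x(A,B)=x(B)-x(A)$ and
\begin{equation}\label{eq:div}
\dd_w^*f(T)=\sum_{A\subset T}w(A,T)f(A,T)-\sum_{B\supset T}w(T,B)f(T,B).
\end{equation}
For the standard inner product we have $\langle x,\dd_w^*f\rangle=\sum_{E}w\,f\,\dd x$.
Since the support is connected, the Laplacian $L=\dd_w^*\dd$ maps $\gameN$ bijectively onto the functions with zero sum.
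Hence there is a unique game $\Pi_wf$ with $L\,\Pi_wf=\dd_w^*f$.

\begin{defin}
For $S\ne\emptyset$, let $L_Su=\dd_w^*(\mathbf 1_{E_S}\dd u)$.
The component $u_S=\Pi_w(\mathbf 1_{E_S}\dd u)$ is the unique game solving the Poisson equation
\begin{equation}\label{eq:poisson}
L\,u_S=L_S\,u.
\end{equation}
\end{defin}

The components add up to $u$, depend continuously on $w$, and do not change when $w$ is rescaled.
The number $u_S(T)$ is the part of $u(T)$ that is credited to $S$.
The indicator functions of $G^1$ and of $G$ give the decompositions of \cite{ST} and \cite{MV}, respectively.

\subsection{The key definition: null player consistency}

\begin{defin}
A weighting is consistent if it satisfies the following axiom.
\begin{itemize}
\item[NPC] Null Player Consistency: if $j$ is null in $u\in\gameN$ and $\emptyset\ne S\subseteq N\setminus j$, then $j$ is null in $u_S+u_{S\cup j}$.
\end{itemize}
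\end{defin}

When the support is $G^1$ we have $u_{S\cup j}=0$, and NPC is part of axiom A3 of \cite{Lim1}.
The axiom involves the inverse of the Laplacian, so we first translate it into conditions on single edges.

\begin{notaz}
Fix $j\in N$. For $A\subset B\subseteq N\setminus j$, put
\[
w_{-j}(A,B)=w(A\cup j,B\cup j)+w(A,B\cup j)+w(A,B).
\]
This is a weighting for the set of players $N\setminus j$.
If $w_{-j}(A,B)>0$, the \emph{shares} of the edge $(A,B)$ at $A$ and at $B$ are, respectively,
\[
\frac{w(A\cup j,B\cup j)}{w_{-j}(A,B)}
\qquad\text{and}\qquad
\frac{w(A\cup j,B\cup j)+w(A,B\cup j)}{w_{-j}(A,B)}.
\]
A \emph{share function} for $j$ is a map $F_j\colon\pow{N\setminus j}\to[0,1]$ such that, for all $A\subset B\subseteq N\setminus j$,
\begin{equation}\label{eq:share}
\begin{aligned}
w(A\cup j,B\cup j)&=F_j(A)\,w_{-j}(A,B),\\
w(A,B\cup j)&=\big(F_j(B)-F_j(A)\big)\,w_{-j}(A,B),\\
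w(A,B)&=\big(1-F_j(B)\big)\,w_{-j}(A,B).
\end{aligned}
\end{equation}
Equivalently, for each $T$, all the shares at $T$ are equal to $F_j(T)$.
\end{notaz}

\begin{prop}\label{prop:local}
Let $w$ be a weighting.
\begin{itemize}
\item[(a)] If $w$ is consistent, two consecutive edges of a cycle in the support of $w_{-j}$ have the same share at their common end.
In particular, $j$ has a share function if that support has no cut vertex.
\item[(b)] If, for each $j$, either $j$ has a share function or the support of $w_{-j}$ is a tree, then $w$ is consistent.
\item[(c)] If $w$ is consistent and $j$ is null in $u$, then $(u_S+u_{S\cup j})(T)=v_S(T\setminus j)$. Here $v$ is the restriction of $u$ to $\pow{N\setminus j}$, and $v_S$ is computed with $w_{-j}$.
\end{itemize}
\end{prop}

\begin{proof}
Fix $j$, and put $M=N\setminus j$ and $\pi(T)=T\setminus j$.
Given a function $f$ on the edges of $\pow M$, let $\pi^*f$ take the value $f(A,B)$ on the three edges that occur in $w_{-j}(A,B)$, and the value $0$ on the edges $(T,T\cup j)$.
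Then $\pi^*\dd x=\dd(x\circ\pi)$, and for $T\subseteq M$
\begin{equation}\label{eq:fibre}
\dd_w^*\pi^*f(T)+\dd_w^*\pi^*f(T\cup j)=\dd_{w_{-j}}^*f(T).
\end{equation}
Moreover, $\dd_w^*\pi^*f(T\cup j)$ is obtained from the sum \eqref{eq:div} for $\dd_{w_{-j}}^*f(T)$ by multiplying each term by the share of its edge at $T$.

Player $j$ is null in $u$ exactly when $u=v\circ\pi$ for a game $v$ on $M$.
In that case $u_S+u_{S\cup j}=\Pi_w\pi^*(\mathbf 1_{E_S}\dd v)$.
As $S$ and $v$ vary, the functions $\mathbf 1_{E_S}\dd v$ span all functions on the edges of $\pow M$.
So NPC holds for $j$ if and only if, for every $f$, there is a game $x$ on $M$ with $\dd_w^*\pi^*(f-\dd x)=0$.
By \eqref{eq:fibre}, the only candidate is $x=\Pi_{w_{-j}}f$.
This proves (c), and shows that NPC for $j$ is equivalent to
\begin{equation}\label{eq:criterion}
\dd_{w_{-j}}^*f=0\quad\Longrightarrow\quad\dd_w^*\pi^*f=0.
\end{equation}

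(a) Let $f=\pm1/w_{-j}$ on the cycle, with the sign $+$ on the edges traversed upwards, and let $f=0$ elsewhere.
Then $\dd_{w_{-j}}^*f=0$, and for $T$ on the cycle $\dd_w^*\pi^*f(T\cup j)$ is the difference of the two shares at $T$.
It vanishes by \eqref{eq:criterion}.
If $T$ is not a cut vertex, any two edges at $T$ are consecutive on some cycle.

(b) If $F_j$ exists, then $\dd_w^*\pi^*f(T\cup j)=F_j(T)\,\dd_{w_{-j}}^*f(T)$, and \eqref{eq:criterion} follows from \eqref{eq:fibre}.
If the support is a tree, then $\dd_{w_{-j}}^*f=0$ forces $f$ to vanish on it, and \eqref{eq:criterion} holds again.
\end{proof}

By the tree case, every weighting would be consistent for two players. This is why we assume $n\ge3$.

\subsection{Axiomatic approach to weightings}

\begin{defin}\label{def:blocks}
A block on a nonempty set of players $K$ consists of a probability $\mu_K$ on $\pow K$ and a weighting $w_K$ for $K$, of one of two kinds.
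\begin{itemize}
\item[(i)] A P\'olya block has parameters $\alpha,\beta>0$, and
\begin{equation}\label{eq:polya}
\mu_K(T)=\frac{(\alpha)_t(\beta)_{k-t}}{(\alpha+\beta)_k},\qquad
w_K(A,B)=\frac{(\alpha)_a\,(b-a-1)!\,(\beta)_{k-b}}{(\alpha+\beta)_k}.
\end{equation}
\item[(ii)] A pair block has $k=2$, and $\mu_K$ is any positive probability with $D=\mu_K(\emptyset)\mu_K(K)-\prod_{i\in K}\mu_K(i)>0$.
Put $p_i=\mu_K(i)+\mu_K(K)$. For both orderings $i,j$ of $K$,
\[
w_K(\emptyset,i)=(1-p_i)\mu_K(i),\qquad w_K(j,K)=p_i\,\mu_K(j),\qquad w_K(\emptyset,K)=D.
\]
\end{itemize}
A product weighting is given by a partition $\mathfrak P$ of $N$, together with a block on $K$ and a number $\kappa_K>0$ for each $K\in\mathfrak P$. It is defined by
\begin{equation}\label{eq:product}
w(A,B)=\kappa_K\,w_K(A\cap K,B\cap K)\prod_{K'\in\mathfrak P,\,K'\ne K}\mu_{K'}(A\cap K')
\end{equation}
if $B\setminus A\subseteq K\in\mathfrak P$, and by $w(A,B)=0$ if $B\setminus A$ meets two classes.
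The P\'olya weighting $w^{\alpha,\beta}$ is the weighting in \eqref{eq:polya} with $K=N$.
\end{defin}

\begin{thm}\label{thm:main}
Let $n\ge3$. A regular weighting is consistent if and only if it is a product weighting.
In particular, a weighting that is positive on all of $G$ is consistent if and only if it is a multiple of $w^{\alpha,\beta}$ for some $\alpha,\beta>0$.
\end{thm}

\begin{proof}
Let $w$ be a product weighting and let $j\in K\in\mathfrak P$. We claim that
\begin{equation}\label{eq:odds}
\frac{F_j(T)}{1-F_j(T)}=\frac{\mu_K((T\cap K)\cup j)}{\mu_K(T\cap K)}
\end{equation}
defines a share function.
If $B\setminus A$ meets two classes, all the terms in \eqref{eq:share} vanish.
If $B\setminus A$ lies in a class other than $K$, then $w(A,B\cup j)=0$ and $F_j(A)=F_j(B)$, so \eqref{eq:share} follows from \eqref{eq:product}.
If $B\setminus A\subseteq K$, it is enough to check \eqref{eq:share} for $w_K$.
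In a P\'olya block, the three left-hand sides are proportional to $\alpha+a$, $b-a$ and $\beta+k-1-b$, while \eqref{eq:odds} reads
\begin{equation}\label{eq:urn}
F_j(T)=\frac{\alpha+t}{\alpha+\beta+k-1},\qquad T\subseteq K\setminus j.
\end{equation}
In a pair block $\{i,j\}$, we have
\[
F_j(\emptyset)=\frac{\mu_K(j)}{1-p_i},\qquad
F_j(i)-F_j(\emptyset)=\frac{D}{p_i(1-p_i)},\qquad
1-F_j(i)=\frac{\mu_K(i)}{p_i},
\]
and the three left-hand sides are these numbers times $p_i(1-p_i)$.
The claim follows, and $w$ is consistent by Proposition \ref{prop:local}(b).

Conversely, let $w$ be regular and consistent. We proceed in four steps.

\emph{Step 1: two moves.}
The support of $w_{-j}$ contains a cube of dimension $n-1\ge2$, so it has no cut vertex and a share function $F_j$ exists.
Applying \eqref{eq:share} to the edges of this cube shows that $F_j$ is nondecreasing, that $F_j(\emptyset)>0$, and that $F_j(N\setminus j)<1$.
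Thus $0<F_j<1$. With $\bar F_j=1-F_j$, we obtain for $A\subset B\subseteq N\setminus j$
\begin{align}
w(A\cup j,B\cup j)&=\frac{F_j(A)}{\bar F_j(B)}\,w(A,B),\label{eq:m1}\\
w(A,B\cup j)&=\frac{F_j(B)-F_j(A)}{\bar F_j(B)}\,w(A,B).\label{eq:m2}
\end{align}

\emph{Step 2: the partition.}
By \eqref{eq:m1}, $w$ is either positive on all of $E_S$ or zero on all of it. In the first case we call $S$ active.
Singletons are active. By \eqref{eq:m2}, so are the nonempty subsets of an active set.
Again by \eqref{eq:m2}, adding $i$ to the argument always increases $F_j$ strictly if $\{i,j\}$ is active, and never changes it otherwise.
Consequently, if $S$ is active, $j\notin S$, and $\{i,j\}$ is active for some $i\in S$, then $S\cup j$ is active.
In particular, if $\{i,j\}$ and $\{i,l\}$ are active, so are $\{i,j,l\}$ and $\{j,l\}$.
Hence there is a partition $\mathfrak P$ of $N$ such that the active sets are exactly the nonempty subsets of its classes.
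For $j\in K\in\mathfrak P$, the number $F_j(T)$ depends only on $T\cap K$, and is strictly increasing in $T\cap K$.

\emph{Step 3: the blocks.}
We show that the functions $F_j$, $j\in K$, satisfy \eqref{eq:odds} for some block on $K$.
If $k=1$, then $F_j$ is constant, and we take the P\'olya block with $\alpha=F_j$ and $\beta=\bar F_j$.
If $k\ge3$, we use Lemma \ref{lem:rigid} below.
If $K=\{j,l\}$, choose $i\notin K$, and apply \eqref{eq:m1} to the edge $(\emptyset,i)$ for $j$ and $l$, in both orders.
Since $F_j$ and $F_l$ do not depend on $i$, this gives
\[
\frac{F_j(\emptyset)}{\bar F_j(\emptyset)}\,\frac{F_l(j)}{\bar F_l(j)}
=\frac{F_l(\emptyset)}{\bar F_l(\emptyset)}\,\frac{F_j(l)}{\bar F_j(l)}.
\]
So \eqref{eq:odds} holds for a positive probability $\mu_K$, and $D>0$ because $F_j(l)>F_j(\emptyset)$.

\emph{Step 4: conclusion.}
Let $w'$ be the product weighting with these blocks, where $\kappa_K$ is chosen so that $w'(\emptyset,K)=w(\emptyset,K)$.
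Then $w$ and $w'$ have the same support and the same share functions, so both satisfy \eqref{eq:m1} and \eqref{eq:m2}.
For $\emptyset\ne S\subseteq K$, the ratio $w/w'$ is constant on $E_S$ by \eqref{eq:m1}, and it has the same value at $(\emptyset,S)$ and $(\emptyset,K)$ by \eqref{eq:m2}.
Therefore $w=w'$.
If $w$ is positive on all of $G$, then $\mathfrak P=\{N\}$, and the block is a P\'olya block since $n\ge3$.
\end{proof}

\begin{lem}\label{lem:rigid}
In the setting of Steps 1 and 2, let $K\in\mathfrak P$ have at least three elements.
Then there are $\alpha,\beta>0$ such that \eqref{eq:urn} holds for all $j\in K$.
\end{lem}

\begin{proof}
Fix distinct $i,j,l\in K$ and $A\subseteq K\setminus\{i,j,l\}$.
We abbreviate $F_j(A)$, $F_j(A\cup i)$, $F_j(A\cup\{i,l\})$ to $F_j$, $F_j^i$, $F_j^{il}$, and so on.
Start from the edge $(A,A\cup i)$, which has positive weight, and apply one move for $j$ and one for $l$.
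The final edge does not depend on the order of the moves.
We use \eqref{eq:m1} for both players, then \eqref{eq:m2} for $j$ with \eqref{eq:m1} for $l$, and then \eqref{eq:m2} for both.
Comparing the two orders in each of these three cases, we get
\begin{equation}\label{eq:three}
\frac{\bar F_j^i\,\bar F_l^{ij}}{\bar F_l^i\,\bar F_j^{il}}
=\frac{F_j\,F_l^j}{F_l\,F_j^l}
=\frac{F_j^i-F_j}{F_j^{il}-F_j^l}
=\frac{(F_j^i-F_j)(F_l^{ij}-F_l)}{(F_l^i-F_l)(F_j^{il}-F_j)}.
\end{equation}
All the factors are positive, and \eqref{eq:three} holds for every ordering of $i,j,l$. Put
\[
\delta_{ij}=\frac{F_j^i}{F_j}-1>0,\qquad
\tau_{jl}=\frac{\delta_{jl}/(1+\delta_{jl})}{\delta_{lj}/(1+\delta_{lj})}=\frac1{\tau_{lj}}.
\]
The second term of \eqref{eq:three} is $(1+\delta_{jl})/(1+\delta_{lj})$. Equating it with the third gives
\begin{equation}\label{eq:second}
\frac{F_j^{il}}{F_j}
=1+\delta_{lj}+\delta_{ij}\,\frac{1+\delta_{lj}}{1+\delta_{jl}}
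=(1+\delta_{ij})(1+\delta_{lj})-\delta_{ij}\delta_{lj}\,\tau_{jl}.
\end{equation}
The left-hand side is symmetric in $i$ and $l$, so $\tau_{jl}=\tau_{ji}$.
Going round the triangle,
\[
\tau_{jl}=\tau_{ji}=\tau_{ij}^{-1}=\tau_{il}^{-1}=\tau_{li}=\tau_{lj}=\tau_{jl}^{-1}.
\]
Thus $\tau_{jl}=1$, that is, $\delta_{jl}=\delta_{lj}$, and all four terms of \eqref{eq:three} equal $1$.

Now \eqref{eq:second} reads $F_j^{il}=F_j^i+F_j^l-F_j$.
Since $A,i,l$ are arbitrary, the increment of the share function of $j$ caused by $i$ is the same at every coalition.
Next, the last term of \eqref{eq:three} gives
$\delta_{ij}(\delta_{il}+\delta_{jl})=\delta_{il}(\delta_{ij}+\delta_{lj})$, whence $\delta_{ij}=\delta_{il}$.

Take $A=\emptyset$. The relations $\delta_{ij}=\delta_{ji}=\delta_{il}$ show that all the $\delta_{ij}$, for distinct $i,j\in K$, have a common value $\delta$.
Hence $F_j(T)=f_j(1+\delta t)$ for $T\subseteq K\setminus j$, where $f_j=F_j(\emptyset)$.
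The first term of \eqref{eq:three} now gives
\[
\big(1-f_j(1+\delta)\big)\big(1-f_l(1+2\delta)\big)=\big(1-f_l(1+\delta)\big)\big(1-f_j(1+2\delta)\big),
\]
which reduces to $\delta f_j=\delta f_l$.
So the $f_j$ have a common value $f$.
Define $\alpha=1/\delta$, and define $\beta$ by $\alpha+\beta+k-1=1/(f\delta)$.
Then \eqref{eq:urn} holds, and $\beta>0$ because $F_j(K\setminus j)<1$.
\end{proof}

\begin{cor}
Let $n\ge3$. The constant weighting on $G$ is not consistent.
For $1<k<n$, no weighting with support $G^k$ is consistent.
\end{cor}

\begin{proof}
P\'olya weightings are not constant, since the ratio of the weights of $(\emptyset,\{1\})$ and $(\emptyset,\{1,2\})$ is $\beta+n-2>1$.
A product weighting that is positive on $G^2$ has only one class, so it is positive on $G$.
\end{proof}

Under symmetry, we can drop the assumption of regularity.

\begin{thm}\label{thm:sym}
Let $n\ge3$. A symmetric weighting is consistent if and only if one of the following holds:
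\begin{itemize}
\item[(a)] it is a multiple of $w^{\alpha,\beta}$, with $\alpha,\beta>0$;
\item[(b)] its support is $G^1$, where it is proportional to $p^a(1-p)^{n-b}$, with $0<p<1$;
\item[(c)] its support is the star centred at $\emptyset$ or the star centred at $N$.
\end{itemize}
\end{thm}

\begin{proof}
A symmetric product weighting has either one class or $n$ classes, and is therefore of type (a) or (b).
Both types are product weightings.
In case (c), the support of each $w_{-j}$ is a star, and Proposition \ref{prop:local}(b) applies.
By Theorem \ref{thm:main}, it remains to show that a symmetric consistent $w$ is regular or of type (c).
Fix $j$, put $M=N\setminus j$, and write $w_{a,b}$ for the values of $w$ and
$\bar w_{a,b}=w_{a+1,b+1}+w_{a,b+1}+w_{a,b}$ for those of $w_{-j}$.

Let $\emptyset\subset T\subset M$. By symmetry, the share of an edge at $T$ depends only on $t$ and on the size of its other end.
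Obtain $T'\subset M$ from $T$ by exchanging a member for a non-member.
The sets $T$ and $T'$ have a common neighbour in $\pow M$ of every size other than $t$.
So any two sizes that occur among the neighbours of $T$ in the support are represented by the sets $X,Y$ of a cycle $T,X,T',Y$ in the support.
By Proposition \ref{prop:local}(a), all the shares at $T$ have a common value $F(t)$.
Thus, for $0\le a<b\le n-1$,
\begin{equation}\label{eq:sym}
\begin{aligned}
w_{a+1,b+1}&=F(a)\,\bar w_{a,b}&&\text{if }a\ge1,\\
w_{a,b}&=(1-F(b))\,\bar w_{a,b}&&\text{if }b\le n-2.
\end{aligned}
\end{equation}
If $F(t)=0$, every edge at $T\cup j$ other than $(T,T\cup j)$ has weight zero.
Since $T\neq\emptyset$, symmetry gives weight zero to that edge as well, against connectedness.
In the same way, $F(t)=1$ would isolate $T$.
Hence $0<F(t)<1$ for $1\le t\le n-2$.

Suppose that $w_{a,b}>0$ for an interior edge.
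If $b-a\ge2$, then $\bar w_{a,b-1}>0$, and $w_{a+1,b}>0$ by \eqref{eq:sym}.
So we may assume $b=a+1$.
For such an interior edge, \eqref{eq:sym} gives $w_{a+1,a+2}>0$ and $w_{a-1,a}>0$.
Repeating this, we find that $w$ is regular.

Suppose instead that $w$ vanishes on all interior edges.
For $1\le t\le n-2$, apply \eqref{eq:sym} with $(a,b)=(0,t)$ and with $(a,b)=(t,n-1)$ to get
\[
(w_{0,t+1},\,w_{t+1,n})=\frac{F(t)}{1-F(t)}\,(w_{0,t},\,w_{t,n}).
\]
If $w_{0,1}=0$ or $w_{1,n}=0$, the support lies in one of the two stars, and equals it by connectedness.
Otherwise, for $i\in M$, the support of $w_{-j}$ contains the triangle $\emptyset,\{i\},M$.
Its shares at $\emptyset$ are $w_{1,2}/\bar w_{0,1}=0$ and $w_{1,n}/\bar w_{0,n-1}>0$, which contradicts Proposition \ref{prop:local}(a).
\end{proof}

\section{Properties of consistent weightings}

We first describe the Laplacian of a product weighting as a process of coalition formation.
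Groups are called to join, or to leave, at rates that do not depend on the current coalition.
This is a hyperplane walk on the Boolean arrangement \cite{BHR,BD}.

\begin{prop}\label{prop:walk}
Let $w$ be a product weighting, and put $\mu(T)=\prod_{K\in\mathfrak P}\mu_K(T\cap K)$.
For $Y\ne\emptyset$, let $\nu_Y^+=w(\emptyset,Y)/\mu(\emptyset)$ and $\nu_Y^-=w(N\setminus Y,N)/\mu(N)$. Then
\begin{equation}\label{eq:walk}
\frac{Lx(T)}{\mu(T)}=\sum_{Y\ne\emptyset}\Big(\nu_Y^+\big(x(T)-x(T\cup Y)\big)+\nu_Y^-\big(x(T)-x(T\setminus Y)\big)\Big).
\end{equation}
\end{prop}

\begin{proof}
For $A\subset B\subseteq N\setminus j$, equations \eqref{eq:share} and \eqref{eq:odds} give
\begin{align*}
\frac{w(A\cup j,B\cup j)}{\mu(A\cup j)}&=\frac{w(A,B)+w(A,B\cup j)}{\mu(A)},\\
\frac{w(A,B)}{\mu(B)}&=\frac{w(A,B\cup j)+w(A\cup j,B\cup j)}{\mu(B\cup j)}.
\end{align*}
By induction on $a$, the first identity yields $w(A,B)/\mu(A)=\sum_{Y:\,A\cup Y=B}\nu_Y^+$ for every edge.
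By induction on $n-b$, the second yields $w(A,B)/\mu(B)=\sum_{Y:\,B\setminus Y=A}\nu_Y^-$.
It remains to substitute these in \eqref{eq:div}.
\end{proof}

The payoffs at $N$ are governed by the electrical current from $\emptyset$ to $N$ \cite{DS}.
For any weighting, let $h$ be the function with $h(\emptyset)=0$, $h(N)=1$, and $Lh=0$ at all other coalitions.
Put $C=Lh(N)=\langle h,Lh\rangle>0$ and $J=w\,\dd h/C$.
Since $C\,u_S(N)=\langle Lh,u_S\rangle=\langle h,L_Su\rangle$, we have
\begin{equation}\label{eq:current}
u_S(N)=\sum_{T\subseteq N\setminus S}J(T,T\cup S)\,\big(u(T\cup S)-u(T)\big).
\end{equation}

\begin{prop}\label{prop:positive}
Let $n\geq 3$ and let $w$ be regular and consistent.
Then $J>0$ on the support of $w$.
In particular, $u_S(N)\ge0$ whenever all the marginal contributions of $S$ are nonnegative.
\end{prop}

\begin{proof}
We must show that $h(A)<h(B)$ for $A\subset B$.
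Consider the chain that applies independent random maps $T\mapsto T\cup Y$ and $T\mapsto T\setminus Y$, with probabilities proportional to $\nu_Y^+$ and $\nu_Y^-$.
By Theorem \ref{thm:main} and \eqref{eq:walk}, $h(T)$ is the probability that the chain started at $T$ visits $N$ before $\emptyset$.
Run the chain from $A$ and from $B$ with the same maps.
The first trajectory stays inside the second.
So, if the first visits $N$ before $\emptyset$, the second does too.

With positive probability, the maps begin by removing the members of $A$ one at a time, and then add all the players one at a time.
On this event, the first trajectory visits $\emptyset$ before $N$, and the second visits $N$ before $\emptyset$.
\end{proof}

\begin{cor}\label{cor:nogo}
Let $n\ge3$. There is no consistent weighting, regular or not, for which there are constants $c_S\ne0$ with $u_S(N)=c_S\,\chi_u(S)$ for all $u\in\gameN$ and all $\emptyset\subset S\subset N$.
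\end{cor}

\begin{proof}
Suppose that $w$ is one.
Comparing \eqref{eq:shoga} with \eqref{eq:current}, we see that $J$ vanishes on the interior edges, and that $w(\emptyset,T)$ and $w(T,N)$ are positive for $\emptyset\subset T\subset N$.
In the support of $w_{-j}$, both $\emptyset$ and $N\setminus j$ are then adjacent to all other vertices.
So there is no cut vertex, and $F_j$ exists.
For $A\subset N\setminus j$, we have $w(A\cup j,N)>0$, and hence $F_j(A)>0$.
By \eqref{eq:share}, $w(A,B)>0$ then implies $w(A\cup j,B\cup j)>0$ for $j\notin B$.
Starting from the edges $(\emptyset,i)$, we conclude that $w$ is regular.
Proposition \ref{prop:positive} gives $J>0$ on the interior edge $(\{1\},\{1,2\})$, a contradiction.
\end{proof}

SHoGa can nevertheless be recovered as a limit.
For the weighting $w^{\alpha,\beta}$ and $S\ne\emptyset$, define
\[
\psi_S^{\alpha,\beta}(u)=u_S(N)\Big/\sum_{T\subseteq N\setminus S}J(T,T\cup S).
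\]
By Proposition \ref{prop:positive}, this is a probabilistic generalized value with positive coefficients.

\begin{thm}\label{thm:limits}
Fix $n\geq3$ and $0<p<1$. Use the weighting $w^{\alpha,\beta}$ with $\alpha=p\gamma$ and $\beta=(1-p)\gamma$.
\begin{itemize}
\item[(a)] As $\gamma\to\infty$, both $u_i(N)$ and $\psi_i^{\alpha,\beta}(u)$ tend to the Shapley value $\phi_i(u)$, and $u_S\to0$ for $s\ge2$.
\item[(b)] As $\gamma\to0$, $\psi_S^{\alpha,\beta}(u)\to\chi_u(S)$ for every $S\ne\emptyset$.
\end{itemize}
\end{thm}

\begin{proof}
(a) The weighting $\gamma\,w^{\alpha,\beta}$ tends to the one in Theorem \ref{thm:sym}(b), for which $u_S=0$ if $s\ge2$.
For that weighting, a total current of $1$ passes from size $t$ to size $t+1$, and by symmetry it is spread evenly over the edges.
Thus $J(T,T\cup i)=t!\,(n-t-1)!/n!$, and \eqref{eq:current} is Shapley's formula, as in \cite{ST}.
The claim follows by continuity.

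(b) For $S=N$, both sides equal $u(N)$. Let $S\subset N$.
The weight of $(\emptyset,N)$ affects neither $h$ nor $\psi_S^{\alpha,\beta}$, so we delete this edge.
Multiply the other weights by $(\gamma)_n/\gamma$, and put $m_t=(t-1)!\,(n-t-1)!$.
The weights then tend to $(1-p)m_t$ on $(\emptyset,T)$, to $p\,m_t$ on $(T,N)$, and to $0$ on the interior edges.
Hence $h(T)\to p$ for $\emptyset\subset T\subset N$.
So $w\,\dd h$ tends to $p(1-p)m_s$ on $(\emptyset,S)$, to $p(1-p)m_{n-s}$ on $(N\setminus S,N)$, and to $0$ on the rest of $E_S$.
Since $m_s=m_{n-s}$, the two surviving coefficients of $\psi_S^{\alpha,\beta}$ tend to $\frac12$.
\end{proof}

\begin{rmk}
In \cite{MV}, SHoGa is interpreted through games in which the players are merged into two groups. The P\'olya weights have a similar meaning, with random groups.
Draw a partition $\mathfrak Q$ of $N$ from the Ewens distribution \cite{Ewens}, that is, with probability $\prod_{Q\in\mathfrak Q}\big(\gamma\,(q-1)!\big)/(\gamma)_n$.
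Let each group be present independently with probability $p$.
Then $\gamma\,w^{\alpha,\beta}(A,B)$ is the probability that $B\setminus A$ is a group and that the other groups present have union $A$.
Indeed, the sum of $\prod_Q\big(\alpha\,(q-1)!\big)$ over the partitions of $A$ is $(\alpha)_a$, and likewise for $\beta$ and $N\setminus B$.
For large $\gamma$, the players most likely act alone. For small $\gamma$, a partition other than $\{N\}$ most likely has two groups.
\end{rmk}

\section{Hodge decomposition for P\'olya weights}

Stern and Tettenhorst \cite{ST} gave explicit formulas for their components at every coalition.
We do the same for $w=w^{\alpha,\beta}$, with $\mu=\mu_N$ as in \eqref{eq:polya}.

\subsection{Interlude: Jacobi polynomials}

Let $X$ have the Beta distribution with parameters $\alpha,\beta$, so that $\mu(T)=\EE[X^t(1-X)^{n-t}]$.
There is a unique monic polynomial $P_r^{\alpha,\beta}$ of degree $r$ with $\EE[X^yP_r^{\alpha,\beta}(X)]=0$ for $0\le y<r$.
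It is a shifted Jacobi polynomial, and the hypergeometric formula \cite[\S4.21]{Szego} gives
\begin{equation}\label{eq:jacobi}
P_r^{\alpha,\beta}(z)=\sum_{q=0}^r\binom rq c_{r,q}^{\alpha,\beta}z^q,\qquad
c_{r,q}^{\alpha,\beta}=\frac{(-1)^{r-q}\,(\alpha+q)_{r-q}}{(\alpha+\beta+r+q-1)_{r-q}}.
\end{equation}

\begin{defin}
For $R,T\subseteq N$, set
\begin{gather*}
\lambda_r=\sum_{m=0}^{r-1}\Big(\frac1{\alpha+m}+\frac1{\beta+m}\Big),\qquad
e_R=\sum_{Q\subseteq R}c_{r,q}^{\alpha,\beta}\,\theta_Q,\\
\tilde e_R(T)=\frac{(-1)^{|R\setminus T|}}{\mu(T)}\;
\frac{(\alpha+r)_{|T\setminus R|}\,(\beta+r)_{n-|T\cup R|}}{(\alpha+\beta+2r)_{n-r}}.
\end{gather*}
\end{defin}

\subsection{Poisson Equation}

The operator $\mathcal L=\mu^{-1}L$ is self-adjoint for $\langle x,x'\rangle_\mu=\sum_T\mu(T)x(T)x'(T)$.
Its eigenvalues can also be read from the general theory of \cite{BHR,BD}, and for $\alpha=\beta$ they are those of \cite{FGK}.
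To solve \eqref{eq:poisson}, we need a basis of eigenfunctions and its dual basis as well.

\begin{prop}\label{prop:eigen}
For all $R,Y\subseteq N$, we have $\mathcal Le_R=\lambda_re_R$.
Moreover, $\langle\tilde e_R,e_Y\rangle_\mu$ equals $1$ if $R=Y$, and $0$ otherwise.
\end{prop}

\begin{proof}
The rates in \eqref{eq:walk} are
\[
\nu_Y^+=\int_0^1z^y(1-z)^{n-y}\,\frac{(1-z)^{\beta-1}}{z}\,dz,
\]
and $\nu_Y^-$ is the same integral with $\alpha$ in place of $\beta$.
We apply \eqref{eq:walk} to $\theta_R$. Only the sets $Y$ that meet $R$ contribute.
For these, $\theta_R(T\cup Y)=\theta_{R\setminus Y}(T)$ and $\theta_R(T\setminus Y)=0$.
Summing under the integral, and using $(1-(1-z)^r)/z=\sum_{m<r}(1-z)^m$, we get
\[
\mathcal L\theta_R=\lambda_r\theta_R-\sum_{Q\subset R}\Big(\int_0^1z^{r-q-1}(1-z)^{\beta+q-1}\,dz\Big)\theta_Q.
\]
This system is triangular, and $\lambda_r$ increases strictly with $r$.
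So there is a unique eigenfunction $e'_R=\sum_{Q\subseteq R}c'_{r,q}\theta_Q$ with eigenvalue $\lambda_r$ and $c'_{r,r}=1$.
Its coefficients depend on $r,q,\alpha,\beta$, but not on $n$.
To identify them, we may therefore assume $n\ge2r$.
Let $Y$ be disjoint from $R$, with $y<r$.
Then $\theta_Y$ is a combination of eigenfunctions with eigenvalues below $\lambda_r$, so
\[
0=\langle e'_R,\theta_Y\rangle_\mu=\EE\Big[X^y\sum_{q=0}^r\binom rq c'_{r,q}X^q\Big].
\]
By \eqref{eq:jacobi}, $e'_R=e_R$.

For the second claim, let $X_r$ have the Beta distribution with parameters $\alpha+r,\beta+r$.
Summing separately over $T\cap R$ and $T\setminus R$ shows that $\langle\tilde e_R,\theta_Q\rangle_\mu$ equals $\EE[X_r^{q-r}]$ if $R\subseteq Q$, and $0$ otherwise.
So $\langle\tilde e_R,e_Y\rangle_\mu=0$ unless $R\subseteq Y$.
If $R\subseteq Y$, the identity $c_{y,q}^{\alpha,\beta}=c_{y-r,\,q-r}^{\alpha+r,\,\beta+r}$ gives
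\[
\langle\tilde e_R,e_Y\rangle_\mu=\EE\big[P_{y-r}^{\alpha+r,\,\beta+r}(X_r)\big].
\]
This is $1$ for $y=r$ and $0$ for $y>r$.
\end{proof}

\begin{thm}\label{thm:formula}
For the weighting $w^{\alpha,\beta}$, every game $u$, every $S\ne\emptyset$ and every $T\subseteq N$,
\[
u_S(T)=\sum_{\emptyset\ne R\subseteq N}\frac{e_R(T)-e_R(\emptyset)}{\lambda_r}
\sum_{(A,B)\in E_S}w^{\alpha,\beta}(A,B)\;\dd\tilde e_R(A,B)\;\dd u(A,B).
\]
\end{thm}

\begin{proof}
Equation \eqref{eq:poisson} reads $\mathcal Lu_S=\mu^{-1}L_Su$.
By Proposition \ref{prop:eigen}, the coefficient of $e_R$ in its right-hand side is $\langle\tilde e_R,L_Su\rangle$, which is the inner sum above.
It vanishes for $R=\emptyset$, because $\tilde e_\emptyset=1$.
Dividing the other coefficients by $\lambda_r$ determines $u_S$ up to a constant, and $u_S(\emptyset)=0$ fixes the constant.
\end{proof}

\subsection{Examples}

\begin{ex}\label{ex:null}
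Let $n=3$ and $u=\theta_{12}$, where we write $12$ for $\{1,2\}$. Player $3$ is null.
The table lists $360\,(u_1+u_{13})(T)$.
\[
\begin{array}{c|rr|rr|rr|rr}
T&\emptyset&3&1&13&2&23&12&123\\\hline
w\equiv1&0&5&53&37&-163&-107&85&90\\
w^{1,1}&0&0&45&45&-135&-135&90&90
\end{array}
\]
With constant weights, the arrival of player $3$ always changes the payoff.
When player $3$ stands alone, coalitions $1$ and $13$ together receive $1/72$, as do $2$ and $23$, while $12$ and $123$ together pay $1/36$.
With $w^{1,1}$, player $3$ has no effect.
\end{ex}

\begin{ex}
In the glove game, $n=3$ and $u$ equals $1$ on $12,13,123$ and $0$ elsewhere.
Take $\beta=\alpha$. Then $h=(2\alpha+1)/(5\alpha+2)$ on singletons and $h=(3\alpha+1)/(5\alpha+2)$ on pairs, and \eqref{eq:current} gives
\[
\psi_1^{\alpha,\alpha}(u)=\frac{4\alpha^2+3\alpha+1}{6\alpha^2+6\alpha+2},\qquad
\psi_2^{\alpha,\alpha}(u)=\psi_3^{\alpha,\alpha}(u)=\frac{\alpha^2}{6\alpha^2+6\alpha+2}.
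\]
As $\alpha$ runs from $0$ to $\infty$, these numbers go from the SHoGa worths $(\frac12,0,0)$ to the Shapley value $(\frac23,\frac16,\frac16)$.
\end{ex}

\section{Conclusions}

We asked which weights make the Shapley-Hodge decomposition independent of null players.
With at least three players, and provided that each player can always join alone, the players split into independent classes, and every class of size at least three carries P\'olya weights.
If all edges of the transitive closure are present, there is a single class, and the axiom implies both symmetry and nonnegative payoffs at the grand coalition of a monotone game.
The resulting decomposition is explicit. The Shapley value and SHoGa are the two limits of its normalized payoffs, and no consistent weighting attains SHoGa itself.

We have not classified the consistent weightings that are neither regular nor symmetric.
Such weightings could describe precedence constraints among the players, and criterion \eqref{eq:criterion} still applies to them.

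\end{document}
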